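# The projection method for bilevel variational inequalities with inverse strong monotonicity only on the constraint set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection method of Anh, Long and Anh evaluates the lower-level operator outside the constraint set, and its convergence theorem assumes inverse strong monotonicity on the whole Hilbert space. We assume this property only on the constraint set. The lower-level operator is Lipschitz continuous everywhere, and the upper-level operator is strongly monotone and Lipschitz continuous. The method may then select a wrong solution or fail to converge. We find the sharp threshold for boundedness of the iterates and, below it, the sharp bound on their asymptotic error. Strong convergence to the right solution is recovered if the lower-level operator is monotone on the whole space and its step size is below the largest admissible value. For bounded iterates, it is also recovered if this operator is smooth and the constraint set has a dense affine hull. For smooth operators, we identify the variational inequality that every limit solves.

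**MSC:** 65K15; 47J25; 90C25

**Keywords:** bilevel variational inequalities; hybrid steepest descent; inverse strongly monotone; sharp error bound; minimum-norm solution

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $\Pr_C$ is the metric projection onto $C$. For $G:\mathcal H\to\mathcal H$, put
$$S=\operatorname{Sol}(G,C)=\{s\in C:\ \langle G(s),y-s\rangle\ge0\ \ \forall y\in C\}.$$
Given $F:C\to\mathcal H$, the *bilevel variational inequality* (BVI) is the problem
$$\text{Find }x^*\in S\text{ such that }\langle F(x^*),s-x^*\rangle\ge0,\quad\forall s\in S.$$
For $F(x)=x$, it asks for the minimum-norm solution $\Pr_S(0)$.

Anh, Long and Anh [1] solve (BVI) by the scheme
$$\begin{cases}y^k=\Pr_C(x^k-\lambda G(x^k)),\\ x^{k+1}=y^k-\alpha_kF(y^k),\end{cases}\tag{1.1}$$
where we have absorbed their constant $\mu$ into $\alpha_k$. They prove strong convergence when $F$ is strongly monotone and Lipschitz continuous on $C$, $G$ is $\eta$-inverse strongly monotone *on $\mathcal H$*, and $0<\lambda\le2\eta$. The problem itself involves only the values of $G$ on $C$, and the earlier methods in [2, 3] require monotonicity properties only there. Moreover, bounded iterates $x^{k+1}$ lie within $O(\alpha_k)$ of $C$, and $\alpha_k\to0$. This suggests a question: *what does (1.1) compute if $G$ is inverse strongly monotone only on $C$?*

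The existing theory does not answer it. Scheme (1.1) is Yamada's hybrid steepest descent method [4] for the mapping $T=\Pr_C(I-\lambda G)$. The theorems of Yamada and of Xu and Kim [5] require $T$ to be nonexpansive on $\mathcal H$, and that of Yamada and Ogura [6] requires it to be quasi-nonexpansive there. Such results tolerate errors of size $o(\alpha_k)$, whereas leaving $C$ produces errors of the same order as the upper-level step. The difficulty can be avoided by changing the method, either by adding a projection or by using an extragradient step as Maingé does [7]. Bravo, Cominetti and Lee [8] allow Lipschitz constants larger than one in Halpern's iteration, but they estimate residuals rather than the selected solution. To our knowledge, the question has not been considered before.

We work under the following conditions:

- (B₁) $G$ is $K$-Lipschitz continuous on $\mathcal H$ and $\eta$-inverse strongly monotone on $C$.
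- (B₂) $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous on $C$, where $0<\beta\le L$.
- (B₃) $S\ne\emptyset$.

We call $G$ *smooth* if it is Fréchet differentiable and $G'$ is uniformly continuous on bounded sets. Let $0<\lambda\le 2\eta$, let $\ell\ge1$ be a Lipschitz constant of $T$ on $\mathcal H$, and set
$$\rho=\min\bigl\{\lambda K,\sqrt{\ell^2-1}\bigr\},\qquad\kappa=\sqrt{L^2-\beta^2}.\tag{1.2}$$
Under standard conditions on $(\alpha_k)$, we prove that $\rho\kappa<\beta$ implies
$$\limsup_{k\to\infty}\|x^k-x^*\|\le\frac{\rho\,\|F(x^*)\|}{\beta-\rho\kappa}.\tag{1.3}$$
The bound is attained, and the iterates can be unbounded as soon as $\rho\kappa\ge\beta$. The theorem of [1] is the case $\ell=1$, in which $\rho=0$.

We then show that the error vanishes if $G$ is monotone on $\mathcal H$ and $\lambda<2\eta$. For bounded iterates and smooth $G$, it also vanishes if the affine hull of $C$ is dense or $G$ is a gradient. For a general smooth $G$, every limit solves (BVI) with $F$ replaced by $(I-\lambda G')F$. This yields an exact criterion for correctness when $\dim\mathcal H<\infty$ and $\lambda<2\eta$. For affine $G$, the minimum-norm version of (1.1) always converges, but its limit is $\Pr_S(-\lambda G(0))$.

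Section 2 collects the auxiliary results and states the algorithm. Section 3 contains the convergence theorems and the examples showing their sharpness.

## 2 Preliminaries

**Definition 2.1** Let $D\subseteq\mathcal H$ and $\beta,\eta>0$. An operator $A:D\to\mathcal H$ is *monotone*, *$\beta$-strongly monotone* or *$\eta$-inverse strongly monotone* on $D$ if, for all $x,y\in D$, the number $\langle Ax-Ay,x-y\rangle$ is at least $0$, $\beta\|x-y\|^2$ or $\eta\|Ax-Ay\|^2$, respectively.

In this section (B₁)–(B₃) hold and $0<\lambda\le2\eta$. We write
$$N=I-\lambda G,\qquad T=\Pr\nolimits_C N.$$
Let $V$ be the closed linear span of $C-C$, and let $P$ be the orthogonal projection onto $V$. Thus $V=\mathcal H$ means that the affine hull of $C$ is dense.

**Property 2.2**

(a) For $a,b\in\mathcal H$, we have $\|\Pr_Ca-\Pr_Cb\|^2\le\langle a-b,\Pr_Ca-\Pr_Cb\rangle$. Hence $\|\Pr_Ca-\Pr_Cb\|\le\|P(a-b)\|$.

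(b) For $y,z\in C$, we have $\|Ny-Nz\|^2\le\|y-z\|^2-\lambda(2\eta-\lambda)\|Gy-Gz\|^2$.

(c) $G$ is constant on $S$, and its value there is orthogonal to $S-S$.

Parts (a) and (b) are standard. For (c), add the inequalities $\langle Gs,s'-s\rangle\ge0$ and $\langle Gs',s-s'\rangle\ge0$, where $s,s'\in S$. By (B₁) we get $Gs=Gs'$, and then both inequalities are equalities.

In particular, $T$ is nonexpansive on $C$. Its fixed point set $S$ is therefore closed and convex, and (BVI) has exactly one solution $x^*$.

**Lemma 2.3** (see [9]) *Let $t_k\in(0,1)$ and $\sum t_k=\infty$. If real sequences satisfy $a_{k+1}\le(1-t_k)a_k+t_kb_k$ for all large $k$, then $\limsup a_k\le\limsup b_k$.*

**Lemma 2.4** (Browder [10]) *Let $U:\mathcal H\to\mathcal H$ be nonexpansive with $\operatorname{Fix}U\neq\emptyset$, and let $a\in\mathcal H$. As $t\downarrow0$, the solution of $p_t=ta+(1-t)Up_t$ converges strongly to $\Pr_{\operatorname{Fix}U}(a)$.*

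The next lemma measures how far $T$ is from being quasi-nonexpansive.

**Lemma 2.5** *For all $x\in\mathcal H$ and $z\in S$,*
$$\|Tx-z\|\le\|x-z\|+\rho\operatorname{dist}(x,C).$$

*Proof* Put $R=\|x-z\|$ and $D=\operatorname{dist}(x,C)$. We treat the two terms of the minimum in (1.2) separately.

Let $u=\Pr_Cx$, $n=x-u$ and $w=\Pr_C(Nu+n)=\Pr_C(x-\lambda Gu)$. Then $\|Tx-w\|\le\lambda KD$. Since $\langle n,w-u\rangle\le0$, Property 2.2 gives
$$\|w-z\|^2\le\langle Nu-Nz+n,w-z\rangle\le\|u-z\|\,\|w-z\|+\langle n,u-z\rangle.$$
Hence $\|w-z\|^2\le\|u-z\|^2+2\langle n,u-z\rangle\le R^2$, and so $\|Tx-z\|\le R+\lambda KD$.

Now let $\nu=\sqrt{\ell^2-1}$. For every $u\in C$,
$$\|Tx-z\|\le\|u-z\|+\ell\|u-x\|.$$
We choose $u$ so that the right-hand side is at most $R+\nu D$. If $D=0$, take $u=x$. If $\nu R\le D$, take $u=z$ and note that $\ell^2R^2\le R^2+\nu RD$. Otherwise, put
$$t=\frac{D}{\nu R}\in(0,1),\qquad x_t=(1-t)x+tz,\qquad u=\Pr\nolimits_Cx_t.$$
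The distance to $C$ is convex, so $\|u-x_t\|\le(1-t)D$. Therefore
$$t\|u-z\|^2+(1-t)\|u-x\|^2=\|u-x_t\|^2+t(1-t)R^2\le(1-t)(D^2+tR^2).$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}(\|u-z\|+\ell\|u-x\|)^2&\le\Bigl(\frac1t+\frac{\ell^2}{1-t}\Bigr)(1-t)(D^2+tR^2)\\&=\Bigl(\frac1t+\nu^2\Bigr)(D^2+tR^2)=(R+\nu D)^2.\qquad\square\end{aligned}$$

We study the method of [1] under the step-size conditions of [5].

**Algorithm 2.6**

*Step 0.* Take $x^0\in C$, $0<\lambda\le2\eta$, and positive numbers $\alpha_k$ with
$$\alpha_k\to0,\qquad\sum_{k}\alpha_k=\infty,\qquad\frac{\alpha_{k+1}}{\alpha_k}\to1.\tag{2.1}$$

*Step 1.* For $k=0,1,\dots$, compute $y^k=Tx^k$ and $x^{k+1}=y^k-\alpha_kF(y^k)$.

The last condition in (2.1) follows from the condition $|1/\alpha_{k+1}-1/\alpha_k|\to0$ used in [1]. The sequence $(x^k)$ is bounded if and only if $(y^k)$ is, and in that case
$$x^{k+1}-y^k\to0,\qquad y^{k+1}-Ty^k\to0.\tag{2.2}$$

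Comparison with a Browder curve is a classical device, also used in [1]. We use one point of that curve to correct the squared distance.

**Lemma 2.7** *Let the sequence $(y^k)$ of Algorithm 2.6 be bounded. Let $z\in S$ and $v\in\mathcal H$ satisfy $\langle v,s-z\rangle\ge0$ for all $s\in S$. Suppose that, for some $c>0$, $b\ge0$ and $j\in\{0,1\}$,*
$$\|y^{k+1}-z\|^2\le(1-c\alpha_k)\|y^k-z\|^2+\alpha_k\bigl(b-2\langle v,y^{k+j}-z\rangle\bigr)+o(\alpha_k).$$
*Then $\limsup\|x^k-z\|^2=\limsup\|y^k-z\|^2\le b/c$.*

*Proof* The mapping $U=T\Pr_C$ is nonexpansive on $\mathcal H$, its fixed point set is $S$, and $z=\Pr_S(z-v)$. Apply Lemma 2.4 with $a=z-v$, and put $q_t=Up_t$ and $v_t=q_t-z+v$. Then $q_t\to z$, $v_t\to v$ and $p_t=q_t-tv_t$. For $y\in C$,
$$\|Ty-q_t\|^2\le\|y-p_t\|^2=\|y-q_t\|^2+2t\langle v_t,y-q_t\rangle+t^2\|v_t\|^2.$$
Given $\delta>0$, we can therefore fix $t$ so that $\psi(y)=\|y-q_t\|^2/t$ satisfies
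$$\psi(Ty^k)-\psi(y^k)\le2\langle v,y^k-z\rangle+\delta,\quad\forall k.$$
The numbers $h_k=\psi(y^k)+2j\langle v,y^k\rangle$ are bounded, and (2.2) gives
$$h_{k+1}-h_k\le2\langle v,y^{k+j}-z\rangle+\delta+o(1).$$
Set $a_k=\|y^k-z\|^2+\alpha_kh_k$. Since $\alpha_{k+1}-\alpha_k=o(\alpha_k)$, we obtain
$$a_{k+1}\le(1-c\alpha_k)a_k+\alpha_k(b+\delta)+o(\alpha_k).$$
By Lemma 2.3, $\limsup a_k\le(b+\delta)/c$. Finally, $\alpha_kh_k\to0$, $\delta$ is arbitrary, and (2.2) transfers the bound to $(x^k)$. □

## 3 Convergence results

Below, $(x^k)$ and $(y^k)$ are generated by Algorithm 2.6. We write $r_k=\|y^k-x^*\|$ and $\gamma=\|F(x^*)\|$. Strong monotonicity of $F$ gives
$$\|x^{k+1}-x^*\|^2\le(1-2\beta\alpha_k)r_k^2-2\alpha_k\langle F(x^*),y^k-x^*\rangle+\alpha_k^2\|F(y^k)\|^2.\tag{3.1}$$
Also, if $\langle\Delta,d\rangle\ge\beta\|d\|^2$ and $\|\Delta\|\le L\|d\|$, then for $\alpha>0$,
$$\|d-\alpha\Delta\|\le\bigl(1-\beta\alpha+\tfrac12L^2\alpha^2\bigr)\|d\|.\tag{3.2}$$

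**Theorem 3.1**

*(a) Assume (B₁)–(B₃) and $\rho\kappa<\beta$. Then $(x^k)$ is bounded and satisfies (1.3).*

*(b) Let $K,\gamma>0$, $0<\beta\le L$ and $0<\lambda\le2\eta$ be arbitrary. There is a problem in $\mathbb R^2$ with these constants, with $G$ linear, $F$ affine and $\rho=\lambda K=\sqrt{\ell^2-1}$, for which the following holds with $x^0=x^*$ and any steps (2.1). If $\rho\kappa<\beta$, then (1.3) is an equality. If $\rho\kappa\ge\beta$, then $\|x^k\|\to\infty$.*

*Proof* (a) Let $k$ be so large that $\alpha_kL\le1$. By (B₂), we can write
$$F(y^k)-F(x^*)=a(y^k-x^*)+e,\qquad\beta\le a\le L,\quad e\perp y^k-x^*,\quad\|e\|\le\kappa r_k.$$
The point $y^k-\alpha_ka(y^k-x^*)$ lies on the segment $[x^*,y^k]\subseteq C$. Thus $\operatorname{dist}(x^{k+1},C)\le\alpha_k(\gamma+\kappa r_k)$, and Lemma 2.5 gives
$$r_{k+1}\le\|x^{k+1}-x^*\|+\rho\alpha_k(\gamma+\kappa r_k).\tag{3.3}$$
Put $c=\beta-\rho\kappa>0$. By (3.2) and (3.3),
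$$r_{k+1}\le\bigl(1-c\alpha_k+\tfrac12L^2\alpha_k^2\bigr)r_k+(1+\rho)\gamma\alpha_k.$$
Hence $(r_k)$ is bounded, by Lemma 2.3.

It follows that $\|x^{k+1}-x^*\|=r_k+O(\alpha_k)$. Squaring (3.3) and using (3.1), we find
$$r_{k+1}^2\le(1-2c\alpha_k)r_k^2+2\rho\gamma\alpha_kr_k-2\alpha_k\langle F(x^*),y^k-x^*\rangle+O(\alpha_k^2).$$
Since $2\rho\gamma r_k\le cr_k^2+\rho^2\gamma^2/c$, Lemma 2.7 applies with $z=x^*$, $v=F(x^*)$ and $b=\rho^2\gamma^2/c$. This proves (1.3).

(b) Take
$$C=\mathbb R\times\{0\},\qquad G(s,t)=(Kt,0),\qquad F(s,0)=(\beta s,\gamma+\kappa s).$$
Then $G$ vanishes on $C$, $S=C$ and $x^*=0$. The mapping $T(s,t)=(s-\lambda Kt,0)$ has Lipschitz constant $\sqrt{1+\lambda^2K^2}$. Writing $y^k=(s_k,0)$, we have $s_0=0$ and
$$s_{k+1}=\bigl(1-(\beta-\rho\kappa)\alpha_k\bigr)s_k+\rho\gamma\alpha_k.$$
If $\rho\kappa<\beta$, then $s_k\to\rho\gamma/(\beta-\rho\kappa)$. Otherwise $s_{k+1}\ge s_k+\rho\gamma\alpha_k$, so $s_k\to\infty$. □

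With $\rho=\sqrt{\ell^2-1}$, the proof of (a) does not use the form of $T$. It applies to any $\ell$-Lipschitz mapping $T:\mathcal H\to C$ that is nonexpansive on $C$, with $S=\operatorname{Fix}T\ne\emptyset$. It thus extends the convergence theorem of [5] for a single nonexpansive mapping, with sharp constants.

The next theorem shows that plain monotonicity on $\mathcal H$ removes both the error and the threshold. Its hypotheses do not make $T$ quasi-nonexpansive: take $C=[0,\infty)\subset\mathbb R$, $G(x)=K\min\{x,0\}$ and $\lambda K>2$.

**Theorem 3.2** *Assume (B₁)–(B₃). If $G$ is monotone on $\mathcal H$ and $\lambda<2\eta$, then $(x^k)$ and $(y^k)$ converge strongly to $x^*$.*

*Proof* Define
$$Q(x)=2\langle Gx-Gx^*,x-x^*\rangle-\lambda\|Gx-Gx^*\|^2.$$
Then
$$r_{k+1}^2\le\|Nx^{k+1}-Nx^*\|^2=\|x^{k+1}-x^*\|^2-\lambda Q(x^{k+1}).\tag{3.4}$$
The letter $M$ will denote various constants independent of $k$. We claim that, whenever $\alpha_k<1$,
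$$Q(x^{k+1})\ge-M\alpha_k^{7/6}(1+r_k)^2.\tag{3.5}$$

Write $x=x^{k+1}$, $y=y^k$, $\alpha=\alpha_k$, $d=y-x^*$ and $R=1+r_k$, so that $\|F(y)\|\le MR$. We may assume that $Q(x)<0$. Put $m=\langle Gy-Gx^*,d\rangle$. By (B₁),
$$(2-\lambda/\eta)\,m\le Q(y)\le Q(x)+M\alpha R^2.$$
Since $\lambda<2\eta$, this gives $m\le M\alpha R^2$.

Let $\sigma=\alpha^{1/3}$ and $u=y-\sigma d\in C$. Put $a=Gu-Gx^*$ and $b=Gx-Gu$. Inverse strong monotonicity for the pairs $(y,u)$ and $(u,x^*)$ gives
$$\langle Gy-Gu,d\rangle\ge\frac\eta\sigma\|Gy-Gu\|^2,\qquad\langle a,d\rangle\ge\eta\|a\|^2.$$
The two left-hand sides add up to $m$. Since also $\|Gx-Gy\|\le M\alpha R$, we obtain
$$\|a\|\le M\alpha^{1/2}R,\qquad\|b\|\le M\alpha^{2/3}R.$$
Monotonicity for the pair $(x,u)$ says that $\langle b,\sigma d-\alpha F(y)\rangle\ge0$. Hence $\langle b,d\rangle\ge-M\alpha^{4/3}R^2$. Combining these estimates,
$$Q(x)=2\langle a+b,d-\alpha F(y)\rangle-\lambda\|a+b\|^2\ge(2\eta-\lambda)\|a\|^2-M\alpha^{7/6}R^2.$$
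This proves (3.5).

From (3.1), (3.4) and (3.5),
$$r_{k+1}^2\le(1-2\beta\alpha_k)r_k^2-2\alpha_k\langle F(x^*),y^k-x^*\rangle+M\alpha_k^{7/6}(1+r_k)^2.$$
For large $k$ the right-hand side is at most $(1-\beta\alpha_k)r_k^2+M\alpha_k$, so $(r_k)$ is bounded. The last term above is then $o(\alpha_k)$, and Lemma 2.7 completes the proof. □

For smooth operators, no monotonicity outside $C$ is needed in the following two cases. The boundedness hypothesis holds, for example, if $C$ is bounded or $\rho\kappa<\beta$.

**Theorem 3.3** *Assume (B₁)–(B₃), and let $G$ be smooth. Suppose that $V=\mathcal H$, or that $G'(y)$ is self-adjoint for all $y\in C$. If $(x^k)$ is bounded, then $(x^k)$ and $(y^k)$ converge strongly to $x^*$.*

*Proof* Let $y,u,u'\in C$. Apply Property 2.2(b) to $y+t(u-y)$ and $y+t(u'-y)$, and let $t\downarrow0$. This gives $\|N'(y)(u-u')\|\le\|u-u'\|$. The set $C-C$ is convex and symmetric, so its positive multiples are dense in $V$. Hence
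$$\|N'(y)v\|\le\|v\|,\quad\forall y\in C,\ v\in V.\tag{3.6}$$
Put $B(x)=PN'(x)$. Under either hypothesis, $\|B(y)\|\le1$ for $y\in C$. In the second case this follows from $B(y)^*=N'(y)P$.

Consider
$$\varphi(x)=\|x-x^*\|^2-\|P(Nx-Nx^*)\|^2.$$
This function is nonnegative on $C$, and its gradient is bounded and uniformly continuous on bounded sets. We claim that, on each bounded subset of $C$, $\nabla\varphi(y)\to0$ uniformly as $\varphi(y)\to0$.

Indeed, let $d=y-x^*$ and $e=P(Ny-Nx^*)=\int_0^1B(y-td)d\,dt$. Then
$$\int_0^1\|B(y-td)d-e\|^2dt=\int_0^1\|B(y-td)d\|^2dt-\|e\|^2\le\varphi(y).$$
If $\varphi(y)\le1$, some $t\in[0,\varphi(y)^{1/2}]$ therefore satisfies $\|B(y-td)d-e\|\le\varphi(y)^{1/4}$. By uniform continuity of $B$, we get $B(y)d-e\to0$ uniformly as $\varphi(y)\to0$. The claim now follows from
$$\begin{aligned}\tfrac14\|\nabla\varphi(y)\|^2=\|d-B(y)^*e\|^2&\le\|d\|^2-2\langle B(y)d,e\rangle+\|e\|^2\\&=\varphi(y)-2\langle B(y)d-e,e\rangle.\end{aligned}$$

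Consequently, for each $\delta>0$ there is $m>0$ such that $\|\nabla\varphi(y^k)\|\le\delta+m\varphi(y^k)$ for all $k$. Let $M=\sup_k\|F(y^k)\|$. For large $k$,
$$\varphi(x^{k+1})\ge(1-Mm\alpha_k)\varphi(y^k)-M\delta\alpha_k-o(\alpha_k)\ge-M\delta\alpha_k-o(\alpha_k).$$
Since $\delta$ is arbitrary, Property 2.2(a) yields
$$r_{k+1}^2\le\|x^{k+1}-x^*\|^2-\varphi(x^{k+1})\le\|x^{k+1}-x^*\|^2+o(\alpha_k).$$
Now apply (3.1) and Lemma 2.7 with $b=0$. □

We next identify the problem that the method solves when $G$ is smooth.

**Theorem 3.4** *Assume (B₁)–(B₃), let $G$ be smooth, and put $\Phi(y)=F(y)-\lambda G'(y)F(y)$.*

*(a) If $x^k\to z$, then $z\in\operatorname{Sol}(\Phi,S)$.*

*(b) If $G$ is affine and $\lambda K\kappa<\beta$, then $\operatorname{Sol}(\Phi,S)$ consists of one point, and $(x^k)$ converges strongly to it.*

*(c) Let $\dim\mathcal H<\infty$ and $\lambda<2\eta$. Every bounded sequence $(x^k)$ converges to the solution of (BVI), for every strongly monotone and Lipschitz continuous $F$, if and only if*
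$$G'(s)^*(s'-s)=0,\quad\forall s,s'\in S.\tag{3.7}$$

*Proof* If $(x^k)$ is bounded, then $Nx^{k+1}=Ny^k-\alpha_k\Phi(y^k)+o(\alpha_k)$. By Property 2.2, each $s\in S$ then satisfies
$$\|y^{k+1}-s\|^2\le\|y^k-s\|^2-2\alpha_k\langle\Phi(y^k),Ny^k-Ns\rangle+o(\alpha_k).\tag{3.8}$$

(a) By (2.2), $y^k\to z$ and $z=Tz$, so $z\in S$. By Property 2.2(c), the inner product in (3.8) tends to $\langle\Phi(z),z-s\rangle$. This limit cannot be positive, because $\sum\alpha_k=\infty$.

(b) Let $A=I-\lambda G'$ and $c=\beta-\lambda K\kappa$. For $y,z\in C$, put $d=y-z$ and $\Delta=F(y)-F(z)$. Since $\langle P\Delta,d\rangle\ge\beta\|d\|^2$, we have $\|\Delta-P\Delta\|\le\kappa\|d\|$. Moreover,
$$PA(d-\alpha\Delta)=PA(d-\alpha P\Delta)+\alpha\lambda PG'(\Delta-P\Delta).$$
Thus (3.2) and (3.6) give
$$\|PA(d-\alpha\Delta)\|\le\bigl(1-c\alpha+\tfrac12L^2\alpha^2\bigr)\|d\|.\tag{3.9}$$
If $y,z\in S$, then $Ad=d$. Pairing the vector in (3.9) with $d$ and letting $\alpha\downarrow0$, we get $\langle\Phi(y)-\Phi(z),d\rangle\ge c\|d\|^2$. So $\Phi$ is strongly monotone and Lipschitz continuous on $S$, and $\operatorname{Sol}(\Phi,S)$ is a single point $z$.

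The iterates are bounded by Theorem 3.1. Take $y=y^k$ above and put $t_k=\|y^k-z\|$. Since $Nx^{k+1}-Nz=A(d-\alpha_k\Delta)-\alpha_k\Phi(z)$, Property 2.2(a) and (3.9) imply
$$t_{k+1}^2\le\bigl(1-c\alpha_k+\tfrac12L^2\alpha_k^2\bigr)t_kt_{k+1}-\alpha_k\langle\Phi(z),y^{k+1}-z\rangle.$$
By Young's inequality,
$$t_{k+1}^2\le(1-2c\alpha_k)t_k^2-2\alpha_k\langle\Phi(z),y^{k+1}-z\rangle+O(\alpha_k^2).$$
Lemma 2.7 with $j=1$ gives $x^k\to z$.

(c) Assume (3.7), let $(x^k)$ be bounded, and set
$$e_k=\frac{r_{k+1}^2-r_k^2}{\alpha_k}+2\langle F(y^k),y^k-x^*\rangle.$$
By strong monotonicity of $F$ and Lemma 2.7, it suffices to show that $\limsup e_k\le0$. By compactness, we need only do so along subsequences on which $y^k$ converges to some $y\in C$.

If $y\in S$, then (3.8) and (3.7) give, along the subsequence,
$$\limsup e_k\le2\lambda\langle G'(y)F(y),y-x^*\rangle=0.$$
If $y\notin S$, then $\|Ty-x^*\|<\|y-x^*\|$. Indeed, equality would force $Gy=Gx^*$ by Property 2.2(b). Property 2.2(a) would then give $\|Ty-x^*\|^2\le\langle y-x^*,Ty-x^*\rangle$, and hence $Ty=y$. Since $y^{k+1}\to Ty$ along the subsequence, $e_k\to-\infty$ there.

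Conversely, suppose that $e=G'(s)^*(s'-s)\ne0$ for some $s,s'\in S$. Since $G$ is constant on the convex set $S$, the operator $G'(s)$ vanishes on $S-s$. Thus $e\perp S-s$. For $F(x)=x-s+e$ we therefore have $x^*=s$. All sequences $(x^k)$ are bounded by Theorem 3.1, because $\kappa=0$. However,
$$\langle\Phi(s),s'-s\rangle=-\lambda\|e\|^2<0,$$
so by (a) none of them converges to $x^*$. □

The next result shows that the geometric hypothesis of Theorem 3.3 is exact. It also shows that, for merely Lipschitz operators, interior points of $C$ do not help.

**Proposition 3.5** *Let $\dim\mathcal H\ge2$, let $C\ne\mathcal H$ contain at least two points, and let $\lambda,K>0$. There are a piecewise affine $K$-Lipschitz operator $G$ vanishing on $C$, an operator $F(x)=x-u$ and a point $x^0\in C$ such that, for any steps (2.1), $(x^k)$ converges to a point different from $x^*$. If $V\ne\mathcal H$, then $G$ can be chosen affine.*

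*Proof* Let $z$ be the projection onto $C$ of a point outside $C$. The normal cone to $C$ at $z$ is closed and differs from $\{0\}$ and from $\mathcal H$. Since the unit sphere is connected, the cone contains a unit vector $n$ that is a limit of vectors $w$ outside the cone. For such a $w$, define
$$G(x)=\frac{\max\{\langle n,x-z\rangle,0\}}{\lambda\langle n,w\rangle}\,(w-n),\qquad F(x)=x-z-w.$$
Then $G$ vanishes on $C$, and it is $K$-Lipschitz if $w$ is close to $n$. We have $S=C$ and $x^*=\Pr_C(z+w)\ne z$.

Start at $x^0=z$, so that $y^0=z$. If $y^k=z$, then $x^{k+1}=z+\alpha_kw$ and $Nx^{k+1}=z+\alpha_kn$, so $y^{k+1}=z$. Hence $x^k\to z$.

If $V\neq\mathcal H$, choose distinct $z,z'\in C$, a unit vector $n\perp V$, and $w=n+\delta(z'-z)$ with $\delta>0$ small. The same argument works with the maximum replaced by $\langle n,x-z\rangle$. □

**Example 3.6**

(a) *The restriction $\lambda<2\eta$ is needed in Theorems 3.2 and 3.4(c).* Let $C=[-1,1]\times\{0\}$ and
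$$G(s,t)=(2s+\sin s\sin t,\ t),\qquad F(s,0)=(s,-4).$$
The operator $G$ is smooth and Lipschitz continuous. It is monotone on $\mathbb R^2$, since the symmetric part of $G'$ has diagonal entries at least $1$ and off-diagonal entries at most $\frac12$ in modulus. Here $\eta=\frac12$ and $S=\{0\}$, so (3.7) holds. Take $\lambda=1$, $\alpha_k\le\frac14$ and $x^0=(1,0)$. If $y^k=(\pm1,0)$, the first coordinate of $Nx^{k+1}$ is
$$\mp\bigl(1-\alpha_k+\sin(1-\alpha_k)\sin4\alpha_k\bigr).$$
The bracket is at least $1$, because $\sin(1-\alpha_k)\ge\frac12$ and $\sin4\alpha_k\ge2\alpha_k$. Thus $y^k$ alternates between $(-1,0)$ and $(1,0)$.

(b) *Boundedness is needed in Theorem 3.3.* Let $h\in C^2(\mathbb R)$ vanish on $(-\infty,0]$, with $0\le h'\le1$ and $h(t)\ge t-1$. Take $C=\mathbb R\times[0,\infty)$ and
$$G(s,t)=(-Kh(-t),0),\qquad F(s,t)=(\beta s-\kappa t,\ \kappa s+\beta t).$$
Suppose that $2c:=\lambda K\kappa-\beta>0$ and $1/\alpha_{k+1}-1/\alpha_k\le c$ for all $k$. If $y^k=(s_k,0)$ and $c\alpha_ks_k\ge\lambda K$, then $y^{k+1}=(s_{k+1},0)$ with
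$$s_{k+1}\ge(1+2c\alpha_k)s_k-\lambda K\ge(1+c\alpha_k)s_k.$$
Hence $\alpha_{k+1}s_{k+1}\ge\alpha_ks_k$. For large $s_0$, induction gives $s_k\ge\lambda K/(c\alpha_k)\to\infty$.

We finish with the minimum-norm problem, where $F(x)=x$, $\beta=L=1$ and $\kappa=0$. The algorithm becomes
$$y^k=\Pr\nolimits_C(x^k-\lambda G(x^k)),\qquad x^{k+1}=(1-\alpha_k)y^k.\tag{3.10}$$

**Corollary 3.7** *Assume (B₁), (B₃), (2.1) and $0<\lambda\le2\eta$, and let $\hat x=\Pr_S(0)$. The sequence (3.10) has the following properties.*

*(a) $\limsup\|x^k-\hat x\|\le\rho\|\hat x\|$. If $G$ is smooth and $V=\mathcal H$, then $x^k\to\hat x$.*

*(b) If $G$ is affine, then $x^k\to\Pr_S(-\lambda G(0))$.*

*(c) Let $\mathcal H=\mathbb R^n\times\mathbb R$ and $C=\mathbb R^n\times\{1\}$. Fix $\lambda,K>0$ and steps (2.1) with $|1/\alpha_{k+1}-1/\alpha_k|\to0$. As $G$ ranges over the $K$-Lipschitz operators vanishing on $C$, the cluster sets of $(x^k)$ are exactly the sets $\Gamma\times\{1\}$, where $\Gamma$ is a nonempty compact connected subset of $\{s:\|s\|\le\lambda K\}$.*

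*Proof* Part (a) follows from Theorems 3.1 and 3.3.

In (b), $\Phi(s)=s+\lambda G(0)-\lambda G(s)$. On $S$, the last term is orthogonal to $S-S$ by Property 2.2(c). Hence $\operatorname{Sol}(\Phi,S)=\{\Pr_S(-\lambda G(0))\}$, and Theorem 3.4(b) applies.

In (c), $\hat x=(0,1)$ and $T$ is the identity on $C$. Thus $y^{k+1}-y^k\to0$ by (2.2). A bounded sequence in a Euclidean space whose increments tend to zero has a nonempty compact connected cluster set [11]. Together with (a), this shows that every cluster set has the stated form.

Conversely, let $\Gamma$ be given and fix a point of it. For each $j\ge1$, choose a finite $1/j$-dense sequence in $\Gamma$ that starts and ends at this point and has consecutive distances at most $1/j$. Multiply the $j$th sequence by $j/(j+1)$, concatenate the sequences, and join consecutive points by segments. The resulting polygonal path lies in the open ball of radius $\lambda K$ and has limit set $\Gamma$.

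Parametrize the path as $p:[0,\infty)\to\mathbb R^n$, spending at least unit time on each edge and moving so slowly that $\|p\|+\|p'\|\le\lambda K$ almost everywhere. Extend $p$ to $(-\infty,0]$ by the constant $p(0)$, and set
$$G(s,t)=\begin{cases}-\lambda^{-1}\bigl((1-t)\,p(-\log(1-t)),\ 0\bigr),&t<1,\\0,&t\ge1.\end{cases}$$
The derivative of $u\mapsto u\,p(-\log u)$ is $(p-p')(-\log u)$, so $G$ is $K$-Lipschitz.

With $y^k=(s_k,1)$ and $p_k=p(-\log\alpha_k)$, the iteration reads
$$s_{k+1}=(1-\alpha_k)s_k+\alpha_kp_k.$$
The step-size assumption gives $|\log(\alpha_{k+1}/\alpha_k)|=o(\alpha_k)$. Therefore, for large $k$,
$$\|s_{k+1}-p_{k+1}\|\le(1-\alpha_k)\|s_k-p_k\|+o(\alpha_k),$$
and $s_k-p_k\to0$ by Lemma 2.3. The numbers $-\log\alpha_k$ tend to infinity and their increments tend to zero. Hence the cluster set of $(p_k)$ is $\Gamma$, and that of $(x^k)$ is $\Gamma\times\{1\}$. □

Part (b) shows that the limit can depend on how the operator is written. Let $C$ be the unit simplex in $\mathbb R^3$, describing the flows on three routes, the first two of which share a link. The cost operators
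$$G_1(x)=(x_1+x_2,\ x_1+x_2,\ x_3),\qquad G_2(x)=(1-x_3,\ x_1+x_2,\ x_3)$$
agree on $C$ and are $\frac23$-inverse strongly monotone there, with $S=\{x\in C:x_3=\frac12\}$. For $\frac12\le\lambda\le\frac43$, iteration (3.10) with $G_1$ converges to the minimum-norm solution $(\frac14,\frac14,\frac12)$. With $G_2$ it converges to $(0,\frac12,\frac12)$, a solution of maximum norm.
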